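# Majorization and complexity for optimization problems with symmetric nonconvex regularization

Claude

*Autonomous unpublished manuscript*

We ask which regularizers can be minimized efficiently, among all those that are symmetric and nondecreasing in the magnitudes of the coordinates. Neither separability nor concavity is assumed. All hardness statements are worst-case and assume P ≠ NP. The answer is governed by Schur-convexity rather than convexity. With no continuity assumption, we prove that a regularizer that can be minimized over affine subspaces in polynomial time respects majorization, up to any fixed margin, in infinitely many dimensions. For efficiently computable regularizers with a dimension-free modulus of continuity, the limiting Schur defect, when it exists, is the exact threshold for the additive error per coordinate in regularized least squares, measured against bounded points.

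Two impossibility results follow. If a regularizer has the lower bound property uniformly in the dimension and retains a fixed fraction of the entries of one test vector, then regularized least squares has no polynomial-time additive approximation scheme, even for designs arbitrarily close to the identity. If a regularizer recovers each signal of a given linear sparsity from Gaussian measurements at a rate below the Donoho–Tanner threshold, then it cannot be minimized over affine subspaces in polynomial time.

*Key words:* nonconvex regularization; Schur-convexity; hardness of approximation; lower bound property; phase transition

*MSC subject classification:* Primary: 90C26, 90C60; secondary: 68Q17, 94A12

---

## 1. Introduction

We study the regularized problem

$$\min_{x\in\mathcal X}\ f(x):=\Theta(x)+R_n(x),\tag{1}$$

where $\Theta:\mathbb R^n\to\mathbb R$ is convex and $\mathcal X$ is closed and convex. The regularizer $R=(R_n)$ is a fixed sequence of functions that are symmetric and nondecreasing in the magnitudes $|x_i|$. The two basic cases are

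$$\min_{x\in\mathbb R^n}\ f(x):=\tfrac12\|Hx-w\|_2^2+R_n(x)\tag{2}$$

and

$$\min\ \{R_n(x):Hx=w\}.\tag{3}$$

The class contains the $\ell_0$, $\ell_p$, SCAD and MCP penalties, the trimmed Lasso, $\|x\|_1-\|x\|_2$, and nondecreasing functions of any of these.

Hardness has been proved for one family of regularizers at a time. Natarajan [19] and Amaldi and Kann [1] treated $\ell_0$, and Ge et al. [11] and Chen et al. [7] treated $\ell_p$. Bian and Chen [3] proved strong NP-hardness for separable concave penalties, and Chen et al. [9] excluded additive errors $n^{1-\varepsilon}$ for them. Ouyang and Yates [20] treated $\|x\|_1-\|x\|_2$. Lin et al. [17] showed, under a small-set expansion hypothesis, how the condition number limits sparsity-constrained least squares.

The benefits of nonconvex regularization are equally well documented. One is the *lower bound property* of Chen et al. [8]: every nonzero entry of a minimizer is bounded away from zero. Another is exact recovery from fewer measurements than $\ell_1$ minimization needs. Bian and Chen [3] extended the lower bound property to composite regularizers and identified concavity as the source of both this property and NP-hardness. Their observation raises a question that no analysis of a particular penalty can settle: could some other regularizer, perhaps a nonseparable one, provide the benefits without the hardness?

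We answer this question for symmetric monotone regularizers. The hardness statements below assume P ≠ NP.

1. If (3) is solvable in polynomial time, then $R_n$ respects majorization with any fixed margin for infinitely many $n$ (Theorem 1). No continuity or normalization of scale is needed.
2. Suppose $R$ is efficiently computable and uniformly continuous, and its Schur defects converge. Then the limiting defect is the exact threshold for the additive error per coordinate in (2), measured against bounded points (Theorems 2 and 3). Some strongly nonconvex regularizers have defect zero.
3. A dimension-free lower bound property, for a regularizer that keeps a fixed fraction of the entries of one test vector, makes (2) hard to approximate in every neighborhood of $H=I$ (Theorem 4).
4. A regularizer that improves on the Gaussian phase transition of $\ell_1$, for all signals of some linear sparsity, makes (3) intractable (Theorem 5).

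Majorization has been used to describe sparsity-promoting penalties by Kreutz-Delgado and Rao [16] and to prove recovery guarantees by Tran and Webster [24]. Celentano and Montanari [5] proved statistical barriers for symmetric *convex* penalties, and Traonmilin et al. [25] proved optimality properties of $\ell_1$ among convex regularizers. Theorem 5 is a barrier of this kind with convexity replaced by polynomial-time solvability.

Our reductions start from the label cover subspaces of Guruswami et al. [13] and Briët et al. [4]. The algorithm of Theorem 2 adapts the idea of guessing top-$k$ sums from Chakrabarty and Swamy [6]. The main new step is Lemma 2, which extracts an inequality for a completely unknown $R$ from repeated calls to a hypothetical algorithm.

Section 2 establishes the tractability conditions. Section 3 applies them to the lower bound property and to sparse recovery.

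We write $t_+=\max\{t,0\}$, applied entrywise to vectors, and $\mathbf 1$ for the all-ones vector. The vector $x^\downarrow$ lists the magnitudes of $x$ in nonincreasing order, and $z$ *dominates* $x$ if $x^\downarrow\le z^\downarrow$. The letter $g$ denotes a standard Gaussian variable or vector. Algorithms are deterministic and take rational data. Their guarantees are required only for large $n$.

## 2. Tractability conditions

### 2.1. Majorization

The first assumption is in force throughout. The second is used only where stated.

**Assumption 1.** *Each $R_n$ maps $\mathbb R^n$ to $[0,\infty)$, $R_n(0)=0$, and $R_n(x)\le R_n(z)$ whenever $z$ dominates $x$.*

**Assumption 2.** *There is a nondecreasing $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0+)=0$ such that $|R_n(x)-R_n(z)|\le n\,\omega(\|x-z\|_1/n)$ for all $n,x,z$.*

Put

$$S_k(x)=\sum_{i\le k}x_i^\downarrow,\qquad U_x(s)=\frac1n\sum_i(|x_i|-s)_+\quad(s\ge0).$$

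The function $U_x$ is nonincreasing and 1-Lipschitz. The following conditions are equivalent (Marshall et al. [18, Chapters 2 and 4]):

- $S_k(x)\le S_k(z)$ for all $k$;
- $U_x\le U_z$;
- $x$ is a convex combination of signed permutations of $z$.

When they hold, we write $x\prec z$. We call $R_n$ *Schur-convex* if $x\prec z$ implies $R_n(x)\le R_n(z)$.

**Definition 1.** We write $x\prec_\varepsilon z$ if $x$ has at least $\varepsilon n$ zero entries and $U_x(s)+\varepsilon\le U_z(s)$ for $0\le s\le\|x\|_\infty$. The *Schur defect* of $R_n$ at radius $M$ is

$$\Delta_n(M)=\frac1n\sup\{R_n(x)-R_n(z):x\prec z,\ \|z\|_\infty\le M\}.$$

Minimizers may be irrational, so we allow a tolerance in the output.

**Definition 2.** An algorithm *solves (3) with error $e_n\ge0$* if, on every feasible instance, its output is within Euclidean distance $1/n$ of a feasible $x$ with $R_n(x)\le\inf\{R_n(z):Hz=w\}+e_n$.

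### 2.2. Label cover subspaces

Let $a=(a^u)_{u\in V}$ with $a^u\in\mathbb R^L$. A vertex $u$ is *$\eta$-marked* if $\|a^u\|_\infty\ge\eta$ and $\|a^u\|_2\le1/\eta$. We call $a$ *$\eta$-marked* if at least $\eta|V|$ vertices are. The next lemma is implicit in [4, Section 3], and we reproduce the argument.

**Lemma 1.** *For every $\eta\in(0,1)$ there is $L$ such that, given $V$ and a rational subspace $\mathcal A\subseteq(\mathbb R^L)^V$, it is NP-hard to distinguish the following cases.*

*YES: some $a\in\mathcal A$ has every $a^u$ equal to a standard basis vector.*

*NO: no $a\in\mathcal A$ is $\eta$-marked.*

**Proof.** We use smooth label cover (Khot [14], Guruswami et al. [13]), as stated in [4, Theorem 2.1]. For $\zeta,\gamma>0$ there are constants $L=L(\zeta,\gamma)$ and $t=t(\zeta)$ with the following property. An instance is a regular graph $(V,E)$ with a map $\pi_{eu}$ on $\{1,\dots,L\}$ for each endpoint $u$ of each edge $e$, such that:

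- all fibers of the maps have size at most $t$;
- two distinct labels at $u$ have the same image for at most a fraction $\gamma$ of the edges at $u$;
- any $\delta|V|$ vertices induce at least $\delta^2|E|/2$ edges.

A labeling satisfies an edge if the images of its two labels agree. It is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a fraction $\zeta$ of the edges.

Let $\mathcal A$ consist of those $a$ for which, on every edge $e=(u,u')$, the sums of $a^u$ and $a^{u'}$ over corresponding fibers are equal. Satisfiable instances give YES.

Take $\zeta=\eta^{10}/64$, $K=16t^2/\eta^4$ and $\gamma=\eta^2/(4K^2)$. Suppose $a\in\mathcal A$ is $\eta$-marked. At a marked vertex, at most $K$ labels have $|a^u_l|\ge\eta/(4t)$. Hence at least $\eta^2|E|/4$ edges join marked vertices and have both maps injective on these labels.

On such an edge, a fiber containing an entry of magnitude at least $\eta$ has a sum of magnitude at least $3\eta/4$. The corresponding fiber at the other end therefore contains an entry of magnitude at least $\eta/2$. Label each marked $u$ uniformly from $\{l:|a_l^u|\ge\eta/2\}$, a set of size at most $4/\eta^4$. The expected fraction of satisfied edges is at least $\zeta$. □

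### 2.3. Necessary condition

We first show that a tractable regularizer cannot increase much when two blocks of entries are averaged.

**Lemma 2.** *For $M\ge1$ and $\varepsilon\in(0,1)$ there is $J=J(M,\varepsilon)$ with the following property. Suppose Assumption 1 holds, P ≠ NP, and (3) can be solved in polynomial time with error $e_n$. Then the next statement holds for infinitely many $n$.*

*(∗) Let $z\in[0,M]^n$ have $m$ entries equal to $s+h$ and $m$ further entries equal to $s-h$, where $h\ge0$. Let $z'$ be obtained by replacing these $2m$ entries by $s$. Then*

$$R_n(z'')\le R_n(z)+Je_n$$

*for some $z''$ obtained from $(z'-\varepsilon\mathbf1)_+$ by setting at most $\varepsilon n$ entries to zero.*

**Proof.** Put

$$c=\varepsilon/8,\quad \tau_0=2c^{3/2},\quad \nu=\mathbb P(g>2M/\tau_0)<\tfrac1{12},\quad\gamma=\nu c/4,\quad J=\lceil1/\gamma\rceil.$$

Choose a rational $\beta>0$ with $2\beta J\le\varepsilon/2$, and then a positive rational

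$$\eta\le\min\{c/2,\ \beta/(4M),\ \nu\tau_0/(2M)\}.$$

Take an instance $(V,\mathcal A)$ of Lemma 1 with parameter $\eta/2$. Let $N=|V|2^L$ and $n=\lceil4JM/(\beta\varepsilon)\rceil N$.

*Step 1: a decision procedure.* For $p\in\mathbb R^{n-2k}$, $t\in\mathbb R$ and $v\in\mathbb R^k$, write

$$x(p,t,v)=(p,\ t\mathbf1+v,\ t\mathbf1-v).$$

We call the entries $t\pm v_i$ the $i$th *pair*. Changing the sign of $v_i$ does not change $R_n$.

Call $(p,t,v)$ *regular* if all its entries lie in $\beta\mathbb Z\cap[0,M]$, $v\ne0$, and the multiplicity of each positive value in $v$ is divisible by $N$. For a regular triple, divide the pairs with $v_i>0$ into groups $G$ of size $N$, each with a common value $v_G$. Index each group by $(u,\sigma)\in V\times\{\pm1\}^L$. For $a\in\mathcal A$ define

$$v(a)_{G,u,\sigma}=v_G\langle a^u,\sigma\rangle,$$

and let $v(a)$ vanish on the remaining pairs. This gives an affine space

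$$\mathcal E=\{x(p,t,v(a)):a\in\mathcal A\}.$$

The parametrization is injective, since $\|v(a)\|_2\ge\beta\|a\|_2$.

Up to the order of the coordinates, there are polynomially many regular triples. Run the algorithm on each of their spaces $\mathcal E$, project its output onto $\mathcal E$, and let $a'$ be the parameter of the projection. Accept if some $a'$ is $\eta/2$-marked. NO instances are always rejected.

We show that if a sufficiently large YES instance is rejected, then (∗) holds for its $n$. Consequently, if (∗) failed for all large $n$, we would have P = NP.

Fix a rejected YES instance. Each $\mathcal E$ contains a permutation of $x(p,t,v)$. By Definition 2, there is $a\in\mathcal A$ with $\|a-a'\|_2\le1/(\beta n)\le\eta/2$ and

$$R_n(x(p,t,v(a)))\le R_n(x(p,t,v))+e_n.\tag{4}$$

Since $a'$ is not $\eta/2$-marked, $a$ is not $\eta$-marked.

*Step 2: an alternative for $v(a)$.* We claim that

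$$\#\{i:|v(a)_i|\ge2c\}\le cn\qquad\text{or}\qquad\#\{i:|v(a)_i|>2M\}\ge\gamma n.\tag{5}$$

Suppose the first inequality fails. A *block* consists of the $2^L$ pairs with given $(G,u)$. Call it *active* if at least a fraction $c$ of its pairs have $|v(a)_i|\ge2c$. There are at most $n/2$ pairs, so the active blocks contain at least $cn/2$ pairs. Blocks with $\eta$-marked $u$ contain at most $\eta n/2\le cn/4$ pairs.

Consider an active block with unmarked $u$. For uniform $\sigma$, the variable $X=v_G\langle a^u,\sigma\rangle$ has standard deviation $\tau\ge\tau_0$.

- If $\|a^u\|_2>1/\eta$, then $\tau\ge4M$. Since $\mathbb EX^4\le3\tau^4$, the Paley–Zygmund inequality gives $\mathbb P(|X|>2M)\ge1/12$.
- If $\|a^u\|_\infty<\eta$, the Berry–Esseen theorem gives $\mathbb P(|X|>2M)\ge2\nu-2M\eta/\tau_0\ge\nu$.

Thus at least $\nu cn/4=\gamma n$ pairs have $|v(a)_i|>2M$, which proves (5).

*Step 3: iteration.* If $s\le\varepsilon$, then $z$ dominates $(z'-\varepsilon\mathbf1)_+$ and (∗) is immediate. Otherwise write $z=x(p,s,h\mathbf1)$ and round $p$ down to $\beta\mathbb Z$. Starting from this triple, repeat the following round, each time taking $v\ge0$.

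First choose $t'\in\beta\mathbb Z$ with $t-2\beta<t'\le t-\beta$. Let $v_i'$ be the least nonnegative multiple of $\beta$ with $t'-v_i'\le|t-v_i|$. Then $v_i'\le t'$. Also $v_i'\le v_i$: this is clear if $v_i\ge t$, and otherwise $v_i$ rounded down to $\beta\mathbb Z$ satisfies the defining inequality. Hence the old pair dominates the new one, and the support of $v$ does not grow.

Next replace at most $MN/\beta$ pairs by zeros and move them into $p$, so that the positive multiplicities in $v'$ become divisible by $N$. None of these operations increases $R_n$. If now $v'=0$, stop.

Otherwise the triple is regular, and we replace $v'$ by the vector $v'(a)$ from (4). If the first alternative in (5) holds, stop. If not, reset to zero every $v'(a)_i$ of magnitude greater than $2M$. Such a pair dominates $(t',t')$, so $R_n$ does not increase. The support of $v$ has now lost at least $\gamma n$ elements, and we begin a new round.

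There are at most $J$ rounds. Hence $R_n$ rises by at most $Je_n$, and the center $t$ falls by at most $\varepsilon/2$. At the end, all but $cn$ of the remaining pairs have both entries at least $s-\varepsilon/2-2c\ge s-\varepsilon$. Set the exceptional pairs to zero. The total number of entries set to zero is at most

$$2cn+2JMN/\beta\le\varepsilon n.$$

Assumption 1 now gives (∗). □

**Theorem 1.** *For all $M,\varepsilon>0$ there is $C=C(M,\varepsilon)$ with the following property. Suppose Assumption 1 holds, P ≠ NP, and (3) can be solved in polynomial time with error $e_n$. Then, for infinitely many $n$,*

$$R_n(x)\le R_n(z)+Ce_n\qquad\text{for all }x,z\in[-M,M]^n\text{ with }x\prec_\varepsilon z.$$

**Proof.** We may assume $M\ge1$, $\varepsilon<1$ and $x,z\ge0$. We connect $z$ to $x$ by a bounded number of averaging steps. Put

$$h=\varepsilon/10,\quad\rho=\varepsilon/(2M),\quad r=\lfloor\rho n\rfloor,\quad\bar K=\lceil M/h\rceil,\quad\mu=\frac{\rho}{2(\bar K+1)}.$$

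*Step 1: discretization.* Obtain $z^0$ by deleting the $r$ largest entries of $z$ and rounding the others down to $h\mathbb Z$. Obtain $x^0$ by deleting $r$ zeros of $x$, rounding the other entries up to $h\mathbb Z$, and adding $h$ to each. Keeping the normalization $1/n$ in $U$, we have

$$U_{z^0}\ge U_z-\varepsilon/2-h,\qquad U_{x^0}\le U_x+2h.$$

Moreover, $U_z(s)\ge U_x(s)+\varepsilon-2h$ for $s\le\|x\|_\infty+2h$, and $U_{x^0}$ vanishes beyond this point. Hence $U_{x^0}\le U_{z^0}$.

Let $Kh$ be the largest entry of $z^0$, so that $K\le\bar K$. For large $n$, choose a *reserve* $q\in\{0,h,\dots,Kh\}^r$ containing each of these values at least $\mu n$ times. Then $z$ dominates $(z^0,q)$.

*Step 2: a schedule.* For $1\le j<K$, a move of type $j$ replaces the two entries $(j+1)h$ and $(j-1)h$ by two entries $jh$. A move of type $0$ replaces an entry $h$ by $0$. A move of type $j$ lowers $nU(jh)/h$ by one and leaves $U$ unchanged at all other grid points. These values determine the multiplicities of the entries. Therefore

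$$d_j=\frac nh\big(U_{z^0}(jh)-U_{x^0}(jh)\big)\in\mathbb Z\cap[0,Mn/h]$$

moves of each type $j$ turn the multiplicities of $(z^0,q)$ into those of $(x^0,q)$.

Perform the moves in $T=\lceil20M/(h\mu)\rceil$ rounds, with one batch of each type per round. After round $\ell$, exactly $\lfloor\ell d_j/T\rfloor$ moves of type $j$ should have been made. A batch has at most $D=Mn/(hT)+1$ moves, and $5D\le\mu n/2$ for large $n$.

Throughout round $\ell+1$, the number of moves of type $j$ already made is within $D$ of $\ell d_j/T$. So each multiplicity is within $4D$ of a convex combination of its initial and final values, both of which are at least $\mu n$. Before every batch, each value thus occurs at least $\mu n/2+D$ times. In particular, the schedule is feasible. Denote the vector after $b$ batches by $y^b$.

*Step 3: following the schedule.* Apply Lemma 2 with

$$\varepsilon'=\min\{h,\mu/2\}/(\bar KT),$$

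let $J=J(M,\varepsilon')$, and take a large $n$ for which (∗) holds. We claim that, after $b$ batches, some vector obtained from $(y^b-b\varepsilon'\mathbf1)_+$ by erasing (setting to zero) at most $b\varepsilon'n$ entries has value at most $R_n(z)+bJe_n$.

This holds for $b=0$. At most $\mu n/2$ entries are ever erased, so the next batch can use unerased entries. A batch of type $0$ only lowers entries. For type $j\ge1$, the two values to be averaged are

$$(j+1)h-b\varepsilon'\quad\text{and}\quad((j-1)h-b\varepsilon')_+,$$

and their mean is at least $jh-b\varepsilon'$. Statement (∗) and monotonicity complete the induction.

At the end, unerased entries have been lowered by at most $h$. The reserve contains more copies of each value than the total number of erased entries. The final vector therefore dominates $(x^0-h\mathbf1,0)$, which dominates $x$. Take $C=\bar KTJ$. □

**Corollary 1.** *Suppose Assumption 1 holds, the inequality of Assumption 2 holds on $[-M-1,M+1]^n$, and $\liminf_n\Delta_n(M)>0$. Unless P = NP, there is $\delta>0$ such that (3) cannot be solved in polynomial time with error $\delta n$.*

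**Proof.** For some $d>0$ and all large $n$, there are $x\prec z$ in $[-M,M]^n$ with $R_n(x)-R_n(z)\ge2dn$. Set $\lceil\varepsilon n\rceil$ entries of $x$ to zero, and replace $\lceil\varepsilon n\rceil$ entries of $z$ by $M+1$. The new vectors satisfy $x'\prec_\varepsilon z'$. For small fixed $\varepsilon$, continuity gives $R_n(x')-R_n(z')\ge dn$. Apply Theorem 1 with $\delta<d/C(M+1,\varepsilon)$. □

### 2.4. Approximation threshold

Under Assumption 2, the necessary condition has a converse and can be made exact. In this subsection $M$ is a positive integer. We say that $x\in\mathcal X$ is a *$(\delta,M)$-solution* of (1) if

$$f(x)\le\inf\{f(z):z\in\mathcal X,\ \|z\|_\infty\le M\}+\delta n.$$

If a global minimizer lies in $[-M,M]^n$, this is ordinary additive approximation.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $\mathcal X$ meets $[-M,M]^n$. For each $\varepsilon>0$ there is a list of convex programs, whose number depends only on $M$, $\varepsilon$ and $\omega$, such that the best of their solutions is a $(\Delta_n(M)+\varepsilon,M)$-solution of (1).*

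**Proof.** Choose $h=M/K$, with $K$ an integer, so that $\omega(2h)\le\varepsilon$. For each $(c_0,\dots,c_{K-1})\in\{0,h,\dots,M\}^K$, consider

$$\min\{\Theta(x):x\in\mathcal X,\ \|x\|_\infty\le M,\ U_x(jh)\le c_j\ \ (0\le j<K)\}.\tag{6}$$

Given $z\in\mathcal X\cap[-M,M]^n$, let $c_j$ be $U_z(jh)$ rounded up to $h\mathbb Z$. Then $z$ is feasible in (6). Any solution $x$ satisfies $\Theta(x)\le\Theta(z)$ and $U_x\le U_z+2h$.

Let $t\ge0$ be the least number with $U_x(t)\le2h$, and put $x_i'=\min\{|x_i|,t\}$. Then $U_{x'}=(U_x-2h)_+\le U_z$, and $\||x|-x'\|_1\le2hn$. Hence

$$R_n(x)\le R_n(x')+n\omega(2h)\le R_n(z)+n(\Delta_n(M)+\varepsilon).\qquad\square$$

For problem (2), the programs (6) are convex quadratic programs after adding auxiliary variables. They can be solved in polynomial time (Kozlov et al. [15]).

For the matching lower bound we need vectors whose individual coordinates follow $\bar z$, while their spread-out affine combinations are rarely smaller than $\bar x$. For $y\in\mathbb R^q$ and $q\mid n$, let $y^{[n]}$ repeat each entry of $y$ exactly $n/q$ times.

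**Lemma 3.** *Let $1/\varepsilon\ge2$ be an integer. There is a rational $\eta\in(0,\varepsilon)$, depending only on $M$ and $\varepsilon$, with the following property. For every $L$, every $\bar x\prec\bar z$ in $[0,M]^q$ and all large $r$, there are $\xi^{ij}\in\mathbb Q^L$, $1\le i\le q$, $1\le j\le r$, such that:*

*(a) for each $l$, some ordering of the numbers $|\xi_l^{ij}|$ is within $\ell_1$ distance $3\varepsilon qr$ of $\bar z^{[qr]}$;*

*(b) if $\sum_la_l=1$, and either $\|a\|_\infty<\eta$ or $\|a\|_2>1/\eta$, then for each $i$ at most $5\varepsilon r$ indices $j$ satisfy $|\langle a,\xi^{ij}\rangle|<\bar x_i-\varepsilon$.*

**Proof.** Let $Z$ be a random signed permutation of $\bar z$ with mean $\bar x$. Put $\Lambda=4M^2/\varepsilon^5$. Fix $i$ and choose $k$ uniformly from $\{1,\dots,1/\varepsilon\}$. Given $k$, let $\xi_1,\dots,\xi_L$ be independent copies of

$$Z_i+(\varepsilon+B\Lambda^k/\varepsilon)g,$$

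where $B$ is Bernoulli with mean $\varepsilon^2/\Lambda^k$, and $Z,B,g$ are independent. The second term has mean magnitude at most $2\varepsilon$. For uniform $i$, the variable $|Z_i|$ is a uniform entry of $\bar z$.

Let $a$ be as in (b). We show that

$$\mathbb P(|\langle a,\xi\rangle|<\bar x_i-\varepsilon)\le4\varepsilon.\tag{7}$$

Conditionally on everything except the Gaussian variables, $\langle a,\xi\rangle$ is Gaussian with variance

$$\tau^2=\sum_la_l^2(\varepsilon+B_l\Lambda^k/\varepsilon)^2.$$

If $\tau\ge M/\varepsilon$, it lies in $[-M,M]$ with probability at most $\varepsilon$. This proves (7) when $\|a\|_2>1/\eta$, provided $\eta\le\varepsilon^2/M$.

Now let $\|a\|_\infty<\eta$, and put $m_k=\Lambda^k\|a\|_2^2$. We condition on $k$.

- Suppose $m_k\le\varepsilon^3$. The variable $\langle a,\xi\rangle$ has mean $\bar x_i$ and variance at most $3m_k$. Chebyshev's inequality bounds the probability in (7) by $3\varepsilon$.
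- Suppose $m_k\ge2M^2/\varepsilon^2$. The sum $\sum_la_l^2B_l\Lambda^{2k}/\varepsilon^2\le\tau^2$ has mean $m_k$ and variance at most $\eta^2\Lambda^{2k}m_k/\varepsilon^2$. For small $\eta$, it is at least $m_k/2$ with probability at least $1-\varepsilon$. The probability in (7) is then at most $2\varepsilon$.

At most one $k$ falls in neither case, and it has probability $\varepsilon$. This proves (7).

For each $i$, the law of $\xi$ has a density and a finite mean. Approximate it in the 1-Wasserstein distance by uniform distributions on $r$ rational points, with $r\to\infty$. Weak convergence to a law with a density is uniform over convex Borel sets (Ranga Rao [21]). Hence (a) and (b) hold for large $r$. □

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $0\le\delta<\liminf_n\Delta_n(M)$. Unless P = NP, there is $M'$ such that no polynomial-time algorithm finds a $(\delta,M')$-solution of every instance of (2).*

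**Proof.** Fix $\delta'$ with $\delta<\delta'<\liminf_n\Delta_n(M)$. Choose an integer $1/\varepsilon\ge2$ with $4\omega(8M\varepsilon)<\delta'-\delta$, and put $q=M/\varepsilon$. A *template* is a pair $\bar x\prec\bar z$ in $(\varepsilon\mathbb Z\cap[0,M])^q$.

For every large multiple $n$ of $q$, some template satisfies

$$R_n(\bar x^{[n]})-R_n(\bar z^{[n]})\ge(\delta'-2\omega(2\varepsilon))n.\tag{8}$$

Indeed, take nonnegative, nonincreasing $x\prec z$ in $[0,M]^n$ with $R_n(x)-R_n(z)\ge\delta'n$, and divide the coordinates into $q$ equal consecutive blocks. Let $\bar x$ list the block minima of $x$, rounded down to $\varepsilon\mathbb Z$. Let $\bar z$ list the block maxima of $z$, rounded up. Majorization is preserved, and each vector changes by at most $2\varepsilon n$ in $\ell_1$.

Take $\eta$ from Lemma 3 and then $L$ from Lemma 1. Apply Lemma 3 to all templates with a common $r$, and let $M'$ be an integer bounding all entries of the resulting vectors. These data are constants.

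Given $(V,\mathcal A)$, put $n=|V|qr$. For each template, define

$$x(a)_{u,i,j}=\langle a^u,\xi^{ij}\rangle,\qquad\mathcal E=\Big\{x(a):a\in\mathcal A,\ \sum_la_l^u=1\text{ for all }u\Big\}.$$

Reject if this set is empty. Otherwise choose rational $H,w$ with $\|Hx-w\|_2=\Gamma\operatorname{dist}(x,\mathcal E)$, where $\Gamma$ is a large integer constant. Compute a $(\delta,M')$-solution $\hat x$, and write its projection onto $\mathcal E$ as $x(a)$. Accept if $a$ is $\eta$-marked for some template. NO instances are rejected.

Consider a YES instance and a template satisfying (8). By Lemma 3(a), $\mathcal E\cap[-M',M']^n$ contains a point of value at most $R_n(\bar z^{[n]})+n\omega(3\varepsilon)$. Therefore

$$f(\hat x)\le R_n(\bar z^{[n]})+n(\omega(3\varepsilon)+\delta).\tag{9}$$

The right side is $O(n)$ and $R_n\ge0$. So $\|\hat x-x(a)\|_1\le\varepsilon n$ when $\Gamma$ is large enough.

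Suppose $a$ is not $\eta$-marked. Lemma 3(b) then applies to all but $\varepsilon|V|$ vertices, and

$$\sum_{u,i,j}(\bar x_i-|\hat x_{u,i,j}|)_+\le(2\varepsilon+6M\varepsilon)n\le8M\varepsilon n.$$

Assumptions 1 and 2 give $f(\hat x)\ge R_n(\bar x^{[n]})-n\omega(8M\varepsilon)$. With (8) and (9), this yields $\delta'-\delta\le4\omega(8M\varepsilon)$, a contradiction. Thus all large YES instances are accepted. □

Theorems 2 and 3 together give the classification.

**Corollary 2.** *Suppose Assumptions 1 and 2 hold, P ≠ NP, and $R_n$ can be evaluated in polynomial time to within $\varepsilon n$ for each fixed $\varepsilon>0$. Suppose $\lim_n\Delta_n(M)$ exists for every $M$, and put*

$$\Delta=\sup_M\lim_n\Delta_n(M).$$

*If $\delta>\Delta$, then for every $M$ a $(\delta,M)$-solution of (2) can be found in polynomial time. If $0\le\delta<\Delta$, this is false for some $M$. In particular, all positive $\delta$ are attainable for all $M$ if and only if $\Delta=0$.*

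**Example 1.** For continuous separable penalties, Schur-convexity in all dimensions is the same as convexity. Without separability the two differ. For $0<p<1$, compare

$$\|x\|_p^p=\sum_{k=1}^n(x_k^\downarrow)^p\qquad\text{with}\qquad R_n(x)=\sum_{k=1}^n\big(S_k(x)/k\big)^p.$$

The second regularizer is strictly concave on the cone $x_1\ge\dots\ge x_n\ge0$ and is not Lipschitz at the origin. Its convex envelope is identically zero. Nevertheless it is Schur-convex, and Assumption 2 holds with $\omega(t)=t^p/(1-p)$. It therefore has an approximation scheme in the sense of Corollary 2.

In contrast, consider the trimmed Lasso $\sum_{k>\kappa n}x_k^\downarrow$ with $0<\kappa<1$. Averaging a vector with $\lfloor\kappa n\rfloor$ entries equal to $M$ gives $\liminf_n\Delta_n(M)\ge\kappa(1-\kappa)M$. By Theorem 3, no constant error per coordinate is attainable for all radii.

**Remark 1.** Defect zero concerns approximation only. The regularizer $\|x\|_1-\|x\|_2$ has $\Delta_n(M)\le M/\sqrt n$, although its exact minimization is NP-hard [20].

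## 3. Sparsity properties

Only Assumption 1 is imposed in this section. In particular, $R_n$ may be discontinuous.

### 3.1. Bound property

The next theorem needs the lower bound property for just one data vector in each dimension. The condition on the number of nonzero entries excludes regularizers that simply return zero.

**Theorem 4.** *Suppose Assumption 1 holds and there are $\theta,B,c>0$ with the following property. For all large $n$, problem (2) with $H=I$ and $w_i=Bi/n$ has a global minimizer $x$ with at least $cn$ nonzero entries and*

$$x_i=0\quad\text{or}\quad|x_i|\ge\theta\qquad\text{for every }i.$$

*Unless P = NP, for every $\rho\in(0,1)$ there is $\delta>0$ such that no polynomial-time algorithm attains $f\le\inf f+\delta n$ on all instances of (2) with square $H$ and $\|H-I\|_2\le\rho$.*

**Proof.** We may take $\rho$ rational. Put $\alpha=(1-\rho)^2$ and

$$E_n(y)=\inf_\zeta\{R_n(\zeta)+\tfrac12\|\zeta-y\|_2^2\},\qquad G_n(y)=E_n(y)+\frac{\alpha}{2(1-\alpha)}\|y\|_2^2.$$

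We apply Corollary 1 to $G$.

*Step 1: the assumptions.* The function $E_n$ is invariant under signed permutations. If $0\le y'\le y$, a competitor $\zeta$ for $y$ gives the competitor $(|\zeta|-y+y')_+$ for $y'$, with neither term larger. Thus $G$ satisfies Assumption 1.

For $y\in[-M,M]^n$, the infimum can be restricted to the same box. Hence $E_n$ is $2M$-Lipschitz there in $\ell_1$, and $G$ has the continuity required by Corollary 1.

*Step 2: reduction to a nearly orthogonal design.* Let $\mathcal E=y_0+W$ be a rational affine space with $y_0\perp W$, and let $P$ be the orthogonal projector onto $W$. Put $H=I-\rho P$. Direct minimization gives

$$\min_{y\in\mathcal E}\Big\{\tfrac12\|\zeta-y\|_2^2+\frac{\alpha\|y\|_2^2}{2(1-\alpha)}\Big\}=\tfrac12\|H\zeta-y_0\|_2^2+\frac{\alpha\|y_0\|_2^2}{2(1-\alpha)},$$

with the minimum attained at $y=y_0+(1-\alpha)P\zeta$. So a point $\zeta$ with error $\delta n$ in (2), for the data $(H,y_0)$, yields a minimizer of $G_n$ over $\mathcal E$ with error $\delta n$. It remains to show that $G$ has positive defect.

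*Step 3: the defect.* Let $x$ and $w$ be as in the hypothesis. Sign changes, truncation and exchanges of entries show that $0\le x\le w$ and that $x$ is nondecreasing. Thus $x_i=0$ for $i\le k$ and $x_i\ge\theta$ for $i>k$, where

$$n-k\ge cn,\qquad s:=w_{k+1}\ge\theta,\qquad k\ge\theta n/B-1.$$

Fix $0<\gamma<\min\{c,\theta/(2B)\}$, and put $m=\lfloor\gamma n\rfloor$ and $h=(1-\alpha)\theta/2$. Obtain $b$ from $w$ by replacing the entries with indices $k-m+1,\dots,k+m$ by $s$. Obtain $b'$ by instead replacing the first $m$ of them by $s-h$ and the last $m$ by $s+h$. Then $b\prec b'$, both vectors lie in $[0,2B]^n$, and $\|b-w\|_1\le2B\gamma m$.

The Lipschitz bound gives

$$E_n(b)\ge E_n(w)-4B^2\gamma m.$$

We also have $\langle x-b,b'-b\rangle\ge mh\theta$. Using $x$ as a competitor for $b'$, we obtain

$$E_n(b')\le R_n(x)+\tfrac12\|x-b\|_2^2-mh\theta+mh^2\le E_n(w)+4B^2\gamma m-mh\theta+mh^2.$$

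Since $\|b'\|_2^2-\|b\|_2^2=2mh^2$, it follows that

$$G_n(b)-G_n(b')\ge m\Big(h\theta-\frac{h^2}{1-\alpha}-8B^2\gamma\Big)=m\Big(\frac{(1-\alpha)\theta^2}{4}-8B^2\gamma\Big).$$

For small fixed $\gamma$, this is at least a positive multiple of $n$. Corollary 1 completes the proof. □

**Remark 2.** Nonconvexity alone does not give this conclusion. For MCP with concavity $1/a<1$, problem (2) is convex whenever $\|H-I\|_2\le1-a^{-1/2}$. By Theorem 4, no regularizer satisfying its hypotheses has such a tractable neighborhood of the identity.

### 3.2. Recovery threshold

For $0<\kappa<1$, define

$$\alpha_1(\kappa)=\min_{\tau\ge0}\big\{\kappa(1+\tau^2)+(1-\kappa)\,\mathbb E(|g|-\tau)_+^2\big\}.\tag{10}$$

A fixed vector with $\lfloor\kappa n\rfloor$ nonzero entries is recovered by $\ell_1$ minimization from $\lfloor\alpha n\rfloor$ Gaussian measurements with probability tending to one if $\alpha>\alpha_1(\kappa)$, and tending to zero if $\alpha<\alpha_1(\kappa)$. See Donoho and Tanner [10], Stojnic [22] and Amelunxen et al. [2]. For $\ell_0$, every $\alpha>\kappa$ suffices. We show that no tractable regularizer in our class enters the gap.

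**Theorem 5.** *Suppose Assumption 1 holds, $0<\kappa<1$ and $0<\alpha<\alpha_1(\kappa)$. Let $H$ be a $\lfloor\alpha n\rfloor\times n$ standard Gaussian matrix. Suppose there is $c>0$ such that, for all large $n$, each fixed $z\in[0,1]^n$ with at most $\kappa n$ nonzero entries is the unique minimizer of $R_n$ on $\{x:Hx=Hz\}$ with probability at least $c$. Unless P = NP, problem (3) cannot be solved in polynomial time with error zero.*

**Proof.** We construct a sparse $z$ whose measurements are, with high probability, shared by some $x\prec_\varepsilon z$.

*Step 1: a direction.* The minimizer $\tau>0$ in (10) satisfies

$$\kappa\tau=(1-\kappa)\mathbb E(|g|-\tau)_+.$$

Put $\psi(t)=t-\tau$ and $\chi(t)=\operatorname{sign}(t)(|t|-\tau)_+$. With both functions evaluated at $g$, we have

$$\kappa\mathbb E\psi^2+(1-\kappa)\mathbb E\chi^2=\kappa\mathbb Eg\psi+(1-\kappa)\mathbb Eg\chi=\alpha_1(\kappa),\qquad\kappa\mathbb E\psi+(1-\kappa)\mathbb E|\chi|=0.$$

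Lower $\psi$ by a small constant, and then truncate both functions at a large level $A$. Since $\alpha<\alpha_1(\kappa)$, the modified functions satisfy $|\psi|,|\chi|\le A$ and

$$\begin{gathered}\mathbb E\psi<0,\qquad\kappa\mathbb E\psi+(1-\kappa)\mathbb E|\chi|<0,\\ \kappa\mathbb Eg\psi+(1-\kappa)\mathbb Eg\chi>\sqrt\alpha\,\big(\kappa\mathbb E\psi^2+(1-\kappa)\mathbb E\chi^2\big)^{1/2}.\end{gathered}\tag{11}$$

Let $K$ be a large fixed integer and put $k=\lfloor\kappa n/K\rfloor$. Choose disjoint index sets $I_0,\dots,I_K$ of size $k$, and let $I'$ contain the remaining indices. Set $z_i=(K+1-\ell)/K$ on $I_\ell$ for $1\le\ell\le K$, and $z_i=0$ elsewhere.

Let $g\in\mathbb R^n$ and $g'\in\mathbb R^{\lfloor\alpha n\rfloor}$ be independent standard Gaussian vectors. Define

$$v_i=\begin{cases}0,&i\in I_0,\\-2A,&i\in I_1,\\\psi(g_i),&i\in I_2\cup\dots\cup I_K,\\\chi(g_i),&i\in I'.\end{cases}$$

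The sets $I_0$ and $I_1$ change the averages in (11) by $O(1/K)$. For large fixed $K$, the law of large numbers therefore shows that, with probability tending to one,

$$\sum_{I_\ell}v_i\le0\ \ (2\le\ell\le K),\qquad\sum_{I_2\cup\dots\cup I_K}v_i+\sum_{I'}|v_i|\le0,\qquad\langle g,v\rangle>\|g'\|_2\|v\|_2.\tag{12}$$

*Step 2: majorization.* Let $\hat z$ be $z$ with its entries on $I_1$ lowered by $1/(4K)$. Consider the compact convex set

$$\mathcal C=\{x:x\prec\hat z,\ x_i=0\text{ for }i\in I_0\}.$$

For $x\in\mathcal C$ and $s\le\|x\|_\infty\le1-1/(4K)$, we have

$$U_x(s)\le U_{\hat z}(s)=U_z(s)-\frac{k}{4Kn}.$$

So, for large $n$, every $x\in\mathcal C$ satisfies $x\prec_\varepsilon z$ with $\varepsilon=\kappa/(8K^2)$.

Put $t=1/(4AK)$. We claim that (12) implies $z+tv\in\mathcal C$. The perturbation preserves the order of magnitudes between different levels of $z$. The block $I_1$ contributes $-2At\min\{j,k\}$ to $S_j(z+tv)-S_j(z)$. Each complete later block of the support contributes at most zero, and an incomplete one contributes at most $Atk$. For $j>Kk$, the second inequality in (12) bounds the total contribution outside $I_1$ by zero. In every case,

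$$S_j(z+tv)\le S_j(z)-At\min\{j,k\}=S_j(\hat z),$$

which proves the claim.

*Step 3: Gaussian comparison.* Put $\mathcal D=\mathcal C-z$. If $\mathcal D$ misses $\ker H$, then $H\mathcal D$ is strictly separated from the origin. Gordon's min-max inequality [12], in the form given by Thrampoulidis et al. [23], states for compact $\mathcal D$ that

$$\mathbb P\Big(\min_{\|u\|_2=1}\max_{d\in\mathcal D}u^THd<0\Big)\le2\,\mathbb P\Big(\min_{\|u\|_2=1}\max_{d\in\mathcal D}\{\langle g,d\rangle+\|d\|_2\langle g',u\rangle\}\le0\Big).$$

Taking $d=tv$ and using (12), we see that the right side tends to zero. Thus, with probability tending to one, some $x\in\mathcal C$ has $Hx=Hz$.

For all large $n$, this event intersects the event that $z$ is the unique minimizer. Since $z\notin\mathcal C$, we obtain $x\prec_\varepsilon z$ in $[-1,1]^n$ with $R_n(x)>R_n(z)$. This contradicts Theorem 1 with $e_n=0$. □

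**Remark 3.** Theorem 5 concerns algorithms that minimize $R_n$ on all instances. It does not exclude algorithms that succeed only on random matrices. It also uses the requirement that signals with many distinct amplitudes be recovered, so it does not cover regularizers tuned to a single amplitude distribution.

## 4. Conclusions

For symmetric monotone regularizers, the complexity of regularization is controlled by majorization. Assuming P ≠ NP, Theorem 1 derives approximate Schur-convexity from polynomial-time solvability alone. Under continuity, computability and convergence assumptions, Corollary 2 identifies the Schur defect as the exact additive approximation threshold. Theorems 4 and 5 show that a nontrivial dimension-free lower bound property, or an improvement on the $\ell_1$ phase transition, forces hardness whatever formula defines the regularizer.

These results concern effects that involve a fixed fraction of the coordinates. The classification for sublinear sparsity remains open, as does that for nonsymmetric regularizers and for nonmonotone ones such as $\|x\|_1/\|x\|_2$.
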